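# UNCERTAINTY BOUNDS FOR KERNEL-BASED REGRESSION: SPARSE SOURCES DECIDE ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a deterministic test of whether a quadratic uncertainty bound for kernel-based regression stays valid under arbitrary symmetric priors and noise. Let $k$ be the largest integer such that the bound holds whenever at most $k$ of the variables generating the function and the noise are nonzero. Then its worst-case failure probability lies between $2^{-k}$ and $\exp(-(\sqrt k-1)^2/2)$. This holds for every design, kernel and dimension, and both exponents are sharp. The result extends to hyperparameters estimated from the data. It also leads to two-sided estimates of the shortest error bar that any method can deliver.

## 1. INTRODUCTION

A kernel-based estimate needs to be accompanied by a statement about its error. The usual statement is a credible ellipsoid, or an error bar, computed from a Gaussian prior and Gaussian noise [1]. Carè, Pillonetto and Campi [2] showed how badly such bounds can fail under a wrong model. They proposed to keep the kernel and to assume only that the variables driving the prior and the noise are independent and symmetric. By extending the sign-perturbed sums (SPS) method [3], they obtained a region with exact coverage over this whole class.

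Their region is randomized and implicitly defined, and it concerns all the parameters jointly. They left open the limits of the approach and the effect of tuning the regularization on the same data. Later work has built outer ellipsoids for ridge SPS, with size guarantees under sub-Gaussian noise and a coherence condition [4]. Other recent bounds restrict the tails or the variance of the noise [5], or treat unknown hyperparameters inside the Gaussian model [6].

Here we ask which uncertainty bounds are valid over the symmetric class, and how small a valid bound can be. The familiar bounds compare a squared error with a scale estimated from the data, so they are quadratic inequalities in the driving variables. We show that the reliability of any such inequality is decided by vectors with a few nonzero entries. For instance, *a bound that holds for all vectors with twelve nonzero entries has 95% coverage under every symmetric prior and noise, and a bound that fails for one vector with five does not.* No assumption on moments, leverages or sample size is needed.

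The closest probabilistic results are the bounds for Student's and Hotelling's statistics under symmetry [7, 8]. They rely on a normalizer that sign changes leave fixed, a property that regression residuals lack. For general regressions, critical values that control size under heteroskedastic Gaussian and related errors are studied in [9]. Quadratic forms that are nonnegative on sparse vectors appear in Oliveira's deterministic transfer principle [10]. They are also studied by Blekherman, Dey, Shu and Sun [11], from whom we take the idea of passing to the characteristic polynomial. Our main step is a lower bound on a version of the barrier function of [12]. We combine it with an entropy argument in the style of Marton [13].

Section 2 states the problem. Section 3 recalls the Gaussian bounds and introduces three case studies. Section 4 contains the theorems and their proofs, Section 5 resolves the case studies, and Section 6 concludes.

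## 2. PROBLEM STATEMENT

As in [2], the measurements $y\in\mathbb R^n$ and the parameter $\theta^0\in\mathbb R^m$ satisfy
$$y=\Phi\theta^0+v,\qquad \theta^0=\mu+\Sigma^{1/2}\omega. \tag{1}$$
The matrix $\Phi$, the mean $\mu$ and the invertible factor $\Sigma^{1/2}$ of the kernel matrix are known. We allow any $\Phi$, including the case $m>n$.

Put $N=n+m$ and call $x=(v,\omega)\in\mathbb R^N$ the *source*. Let $\mathscr S$ be the class of laws under which the components of $x$ are independent and symmetric around zero. A region $\Theta(y)$ is *$\delta$-valid* if
$$\mathbb P(\theta^0\notin\Theta(y))\le\delta\quad\text{for every law in }\mathscr S .$$

A region is *quadratic* if it consists of the $\theta$ at which a fixed quadratic form in $(y-\Phi\mu,\theta-\mu)$ is nonnegative. By (1), such regions correspond one-to-one to symmetric matrices $Q$ through
$$\theta^0\in\Theta(y)\iff x^TQx\ge0 .$$
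Our problem is to recognize the valid quadratic regions, and then to estimate the smallest size attainable by a valid error bar of any form.

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. We write $Q_{SS}$ for a principal submatrix, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product.

## 3. GAUSSIAN REGRESSION

Given $\eta>0$, the regularized least squares estimate $\hat\theta$ minimizes $\|y-\Phi\theta\|^2+\eta^2\|\Sigma^{-1/2}(\theta-\mu)\|^2$. Define
$$\Omega=\begin{pmatrix}\Phi\\ \eta\Sigma^{-1/2}\end{pmatrix},\qquad \varepsilon=\begin{pmatrix}v\\-\eta\omega\end{pmatrix},\qquad r=\begin{pmatrix}y-\Phi\hat\theta\\ \eta\Sigma^{-1/2}(\mu-\hat\theta)\end{pmatrix},$$
and the orthogonal projectors $H=\Omega(\Omega^T\Omega)^{-1}\Omega^T$ and $P=I-H$. Then
$$\hat\theta-\theta^0=(\Omega^T\Omega)^{-1}\Omega^T\varepsilon,\qquad r=P\varepsilon .$$
The residual $r$ and the vector $y-\Phi\mu$ determine each other linearly. The vector $\varepsilon$ is a coordinatewise rescaling of $x$, so for fixed $\eta$ either one can serve as the source.

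The Gaussian model is $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The marginal likelihood estimate of its scale is $\hat\sigma^2=\|r\|^2/n$. For a functional $c^T\theta^0$ with $c\ne0$, such as a value of the unknown function, the error is
$$c^T(\hat\theta-\theta^0)=w^T\varepsilon,\qquad w=\Omega(\Omega^T\Omega)^{-1}c .$$
Note that $Pw=0$. The posterior standard deviation is $\sigma\|w\|$.

### 3.1. Gaussian uncertainty bounds

The class $\mathscr S$ is closed under rescaling, so a valid bound must take its scale from the data. This leads to quadratic regions of the form
$$\Theta(y)=\{\theta:\ \|C(\theta-\hat\theta)\|^2\le\kappa\, r^TMr\},\qquad M\succeq0 . \tag{2}$$
With $M=I$, the choice $C=\Omega$ gives the Gaussian ellipsoid and $C=c^T$ gives the Gaussian error bar. Other choices of $M$ give sandwich, jackknife and cross-validated scales. Three situations will guide us.

**First case study: estimated scale.** How large must $\kappa$ be for the Gaussian ellipsoid and error bar to be valid over $\mathscr S$?

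**Second case study: random walk prior.** Let $\theta^0_i=\omega_1+\dots+\omega_i$, the prior used in [2], and let each $\theta_i^0$ be measured $\ell\ge1$ times. Is there any valid error bar for $\theta^0_i$?

**Third case study: a long kernel expansion.** Let the model contain $m$ orthogonal basis functions, most of them strongly shrunk by the kernel. Gaussian error bars depend only on the effective degrees of freedom. Can valid error bars do the same?

## 4. CALIBRATION ON SPARSE SOURCES

Define the *order* of a quadratic region, or of its matrix $Q$, as the largest $k$ such that $x^TQx\ge0$ for all $k$-sparse $x$. Equivalently, all principal submatrices of size at most $k$ are positive semidefinite. A region of infinite order never fails. A region of order zero fails with probability one under some law in $\mathscr S$.

Let $k_-=\lceil\log_2(1/\delta)\rceil$, and let $k_+$ be the smallest integer larger than $(1+\sqrt{2\ln(1/\delta)})^2$.

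**Table 1.** Orders that are necessary and sufficient for a given coverage.

| Coverage $1-\delta$ | 90% | 95% | 99% | 99.9% |
|---|---|---|---|---|
| Necessary order $k_-$ | 4 | 5 | 7 | 10 |
| Sufficient order $k_+$ | 10 | 12 | 17 | 23 |

Algorithm 1 computes the smallest constant $\kappa_k$ for which (2) has order at least $k$. This constant depends neither on $y$ nor on random draws, and any upper bound can be used in its place.

> **Algorithm 1** Sparse calibration of region (2)
>
> 1. Set $k=k_+$ and $W=C(\Omega^T\Omega)^{-1}\Omega^T$.
> 2. For each index set $S$ of size $\min(k,N)$, find the smallest $\kappa(S)\ge0$ such that $\kappa(S)(PMP)_{SS}\succeq(W^TW)_{SS}$. Set $\kappa(S)=\infty$ if there is none.
> 3. Set $\kappa_k=\max_S\kappa(S)$. Return (2) with $\kappa=\kappa_k$, or $\mathbb R^m$ if $\kappa_k=\infty$.

**Theorem 1** *Every quadratic region of finite order $k\ge1$ satisfies*
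$$2^{-k}\ \le\ \sup_{\mathscr S}\ \mathbb P(\theta^0\notin\Theta(y))\ \le\ \exp\Big(-\tfrac12(\sqrt k-1)^2\Big). \tag{3}$$
*In particular, Algorithm 1 returns a $\delta$-valid region, and the smallest $\kappa$ that makes (2) $\delta$-valid lies between $\kappa_{k_-}$ and $\kappa_{k_+}$.*

*Proof.* There is a vector $z$ with exactly $k+1$ nonzero entries and $z^TQz<0$. If $s$ consists of independent fair signs, the source $s\circ z$ equals $\pm z$ with probability $2^{-k}$. This proves the lower bound. The upper bound takes three steps.

*Step 1: an inequality for polynomials.* For a real polynomial $\varphi$ with only real roots and $\varphi(0)>0$, put
$$F(\varphi)=\sup\Big\{\frac{\tau\varphi'(\tau)}{\varphi(\tau)}:\ \tau\ge0,\ \varphi>0\text{ on }[0,\tau]\Big\}.$$
We claim that, if the coefficients of $1,\tau,\dots,\tau^k$ in $\varphi$ are positive, then
$$\big(1+\sqrt{F(\varphi)}\big)^2\ge k. \tag{4}$$
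This is clear for $k=1$. For $k\ge2$, the derivative $\varphi'$ has only real roots and meets the hypothesis with $k-1$. By induction, it suffices to prove
$$\big(1+\sqrt{F(\varphi)}\big)^2\ge1+\big(1+\sqrt G\big)^2,\qquad G=\frac{\tau\varphi''(\tau)}{\varphi'(\tau)}, \tag{5}$$
whenever $\varphi'>0$ on $[0,\tau]$ and $G>0$. Such $\tau$ exist because $\varphi''(0)>0$.

Fix such a $\tau$. Then $\varphi>0$ on $[0,\tau]$, so all the factors in $\varphi(\tau)=\varphi(0)\prod_i(1+\tau\lambda_i)$ are positive. Set
$$u_i=\frac{\tau\lambda_i}{1+\tau\lambda_i},\qquad f=\sum_iu_i,\qquad b=\Big(\sum_iu_i^2\Big)^{1/2}.$$
Differentiation gives $\tau\varphi'/\varphi=f$ and $\tau^2\varphi''/\varphi=f^2-b^2$. Hence $G=(f^2-b^2)/f$ and $f>b>0$.

If $b^2\ge f$, then $F(\varphi)\ge f\ge G+1$, and (5) follows.

If $b^2<f$, define
$$A=\frac{(f+b)(1+b)}{b},\qquad \zeta=1-\frac1{\sqrt A},\qquad 1+a=\frac{\zeta(1+b)}{b}.$$
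Here $A>(1+b)^2$, so $a>0$. Moreover,
$$1+au_i\ge1-ab=(1+b)(1-\zeta)>0 .$$
Since $1+(1+a)\tau\lambda_i=(1+\tau\lambda_i)(1+au_i)$, the polynomial $\varphi$ is positive on $[0,(1+a)\tau]$. Evaluating at the right endpoint gives
$$\begin{aligned}F(\varphi)&\ge(1+a)\sum_i\frac{u_i}{1+au_i}=(1+a)\Big(f-\sum_i\frac{au_i^2}{1+au_i}\Big)\\&\ge(1+a)\Big(f+b-\frac b{1-ab}\Big)=A\zeta-\frac{\zeta}{1-\zeta}=(\sqrt A-1)^2 .\end{aligned}$$
On the other hand, the Cauchy–Schwarz inequality with $\gamma=(f-b)/b$ gives
$$(1+\sqrt G)^2\le(1+\gamma)\Big(1+\frac G\gamma\Big)=\frac fb+f+b=A-1 .$$
This proves (5), and therefore (4).

Now let $B$ be a symmetric $N\times N$ matrix whose principal submatrices of size at most $k\le N$ are positive definite. The polynomial $\varphi(\tau)=\det(I+\tau B)$ has only real roots. Its $j$-th coefficient is the sum of the principal minors of size $j$, so (4) applies. Writing $J=(I+\tau B)^{-1}$, we obtain
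$$\sup\{\operatorname{tr}(I-J):\ \tau\ge0,\ I+\tau B\succ0\}\ge(\sqrt k-1)^2. \tag{6}$$
For each such $\tau$, completing the square in $X$ gives
$$\tau X^TBX+\|X-\xi\|^2\ge\xi^T(I-J)\xi\qquad\text{for all }X,\xi\in\mathbb R^N. \tag{7}$$

*Step 2: a large set of sign vectors is nearly white.* Let $\mathscr E\subseteq\{-1,1\}^N$ be nonempty, put $\pi=2^{-N}|\mathscr E|$, and let $s$ be uniform on $\mathscr E$. Define
$$\bar s_t=\mathbb E[s_t\mid s_1,\dots,s_{t-1}],\qquad q_t=(1-\mathbb E\bar s_t^2)^{1/2}.$$
The relative entropy of $s$ with respect to fair signs is $\ln(1/\pi)$. By Pinsker's inequality, a sign with mean $\bar s_t$ has relative entropy at least $\bar s_t^2/2$. The chain rule thus gives
$$\sum_t(1-q_t^2)\le2\ln(1/\pi). \tag{8}$$
Put $\xi_t=(s_t-\bar s_t)/q_t$ if $q_t>0$, and let $\xi_t$ be a new independent fair sign otherwise. Martingale differences are orthogonal, so
$$\mathbb E\,\xi\xi^T=I,\qquad \mathbb E\,s_t\xi_t=q_t. \tag{9}$$

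*Step 3: conclusion.* The source has the law of $s\circ\rho$, where $\rho_t=|x_t|$ and $s$ consists of fair signs independent of each other and of $\rho$. Fix $\rho$, and let $\mathscr E$ be the set of sign vectors at which the region fails. We may assume that it is nonempty. Choose $\epsilon_0>0$ so small that
$$B_0=\operatorname{diag}(\rho)\,Q\operatorname{diag}(\rho)+\epsilon_0I$$
still satisfies $s^TB_0s<0$ on $\mathscr E$. Take $s$ and $\xi$ from Step 2.

For a positive diagonal matrix $D$, put $B=D^{-1}B_0D^{-1}$ and $X=Ds$. Then $X^TBX<0$, and the principal submatrices of $B$ of size at most $k$ are positive definite. Taking expectations in (7), and then using (6) and (9), we find
$$(\sqrt k-1)^2\le\mathbb E\|Ds-\xi\|^2=\sum_t\big[(D_{tt}-q_t)^2+1-q_t^2\big].$$
Let $D_{tt}\to q_t$. By (8), $(\sqrt k-1)^2\le2\ln(1/\pi)$. Averaging the resulting bound on $\pi$ over $\rho$ proves (3). The statements about $\kappa$ follow from the definitions of $k_-$ and $k_+$. □

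Both sides of (3) are sharp. For $N>k$, the form $k\|x\|^2-(\sum_tx_t)^2$ has order $k$. When $N=k+1$ it can be negative only if all entries are nonzero and of one sign, so the lower bound is attained. When $N\to\infty$ and $x$ consists of fair signs, its failure probability tends to $\mathbb P(\chi_1^2>k)=e^{-(1+o(1))k/2}$.

The theorem does not extend to higher degree. The form $k\sum_tx_t^4-\|x\|^4$ is nonnegative on $k$-sparse vectors, yet it is negative at every sign vector when $N>k$.

The proof uses only invariance of the source under sign changes, so the magnitudes may be dependent, as in hierarchical priors. Since $N$ does not appear in (3), Fatou's lemma also extends the upper bound to infinite expansions along which the quadratic form converges almost surely.

### 4.1. Hyperparameters estimated from the data

The next result covers every tuning rule, including marginal likelihood and cross-validation. It places no restriction on the range of the hyperparameters.

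**Theorem 2** *Let the entries of the symmetric matrix $Q(\beta)$ be polynomials of degree at most $d$ in $\beta\in\mathbb R^p$. Let $\mathscr B$ be the set of $\beta$ for which $Q(\beta)$ has order at least $k\ge1$. For every law in $\mathscr S$,*
$$\mathbb P\big(x^TQ(\beta)x<0\text{ for some }\beta\in\mathscr B\big)\le\big(110(d+1)N^6\big)^{p+1}e^{-(\sqrt k-1)^2/4}.$$

*Proof.* Fix $\rho$ as before. Let $\mathscr E$ be the set of sign vectors $s$ for which some $\beta_s\in\mathscr B$ gives a negative value. Put
$$B(\beta)=\operatorname{diag}(\rho)\,Q(\beta)\operatorname{diag}(\rho)+\epsilon_0I,$$
with $\epsilon_0>0$ so small that $s^TB(\beta_s)s<0$ for all $s\in\mathscr E$. By (6), we can choose $\tau_s\ge0$ such that $J_s=(I+\tau_sB(\beta_s))^{-1}\succ0$ and
$$\operatorname{tr}(I-J_s)\ge\max\{0,(\sqrt k-1)^2-1\}.$$
Then $\operatorname{tr}J_s\le N$, so the entries of $J_s$ lie in $[-N,N]$.

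Split $\mathscr E$ into classes according to the signs of the numbers $(J_s)_{ij}-l/N^2$, for all $i,j$ and all integers $|l|\le N^3$. By Cramer's rule, these are the signs of at most $3N^5$ polynomials in $(\beta,\tau)$ of degree at most $N(d+1)$.

Warren's theorem, in the form given in [14], implies that $n_0$ polynomials of degree at most $d_0$ in $p+1$ variables have at most $(8ed_0n_0)^{p+1}$ sign patterns in $\{-1,0,1\}^{n_0}$. Hence there are at most $(66(d+1)N^6)^{p+1}$ classes.

Take a class of probability $\pi$, and let $J$ be one of its matrices. Within the class, $J_s-J$ has entries bounded by $N^{-2}$, so its operator norm is at most $1/N$. Therefore (7) gives
$$\xi^T(I-J)\xi\le\|s-\xi\|^2+\|\xi\|^2/N .$$
Apply Step 2 to this class and take expectations:
$$(\sqrt k-1)^2-1\le2\sum_t(1-q_t)+1\le4\ln(1/\pi)+1 .$$
Thus $\pi\le e^{1/2}e^{-(\sqrt k-1)^2/4}$. Summing over the classes and averaging over $\rho$ completes the proof. □

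For the Gaussian ellipsoid or error bar, take $\beta=(\eta^2,\kappa)$. Multiplying the defining inequality by $\det(\Omega^T\Omega)^2$ makes it polynomial, of degree at most $2m+2$. One may therefore estimate $\eta$ from $y$ by any rule and run Algorithm 1 at the estimate, with $k=O(\ln(N/\delta))$ in place of $k_+$. If $\eta$ is chosen from a grid of $n_0$ values, a union bound shows that replacing $\delta$ by $\delta/n_0$ is enough.

Theorem 2 cannot hold without a logarithmic cost. The $2^k$ matrices $kI-ss^T$, with $s\in\{-1,1\}^{k+1}$, have order $k$ and can be interpolated by a curve of degree less than $2^k$. Every sign vector makes one of these forms negative.

### 4.2. The shortest valid error bar

We now fix $\eta$ and $c$, and allow arbitrary procedures. Let $L(\delta)$ be the infimum of the expected length, under $\varepsilon\sim\mathcal N(0,I)$, of all $\delta$-valid intervals for $c^T\theta^0$. The intervals may be randomized and need not contain the estimate. Define
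$$\Lambda_k=\sup\{|w^Tz|:\ z\text{ is }k\text{-sparse},\ \|Pz\|\le1\},$$
$$\Gamma=\sup\{w^TDw:\ D\succeq0\text{ diagonal},\ \|PDP-P\|_F\le1\}.$$
The first quantity is the error that a few source components can cause while barely moving the data. The second is the error variance that can be produced while barely changing the covariance of the data. Up to a logarithmic factor, these are the only two obstacles.

**Theorem 3** *For $0<\delta\le1/4$ there are positive constants $a_\delta,b_\delta$, depending only on $\delta$, such that for every design, kernel and functional*
$$a_\delta\big(\sqrt\Gamma+\Lambda_{k_-}\big)\le L(\delta)\le b_\delta\sqrt{\ln N}\,\big(\sqrt\Gamma+\Lambda_{k_+}\big).$$

*Proof.* An interval for $c^T\theta^0$ is equivalent to an interval $\mathcal I(r)$ for $w^T\varepsilon$. Let $g\sim\mathcal N(0,I)$. Since $Pw=0$, the variables $w^Tg$ and $Pg$ are independent.

*Lower bound.* Take a valid interval with finite expected length $L$. Let $k=k_-$ and $\gamma=1-2^{k-1}\delta>0$. Let $z$ be $k$-sparse, with $\|Pz\|\le1$ and $w^Tz\ne0$.

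For $\tau\ge0$ and independent fair signs $s$, the source $g+\tau\,s\circ z$ belongs to $\mathscr S$. The events $s\circ z=z$ and $s\circ z=-z$ each have probability at least $2^{-k}$. Hence the coverage probabilities under $g+\tau z$ and $g-\tau z$ add up to at least $2\gamma$.

Replacing the observation $Pg\pm\tau Pz$ by $Pg$ changes each probability by at most $\tau/2$, which bounds the total variation distance. So the function $f(\tau)=\mathbb P(w^Tg+\tau w^Tz\in\mathcal I(Pg))$ satisfies $f(\tau)+f(-\tau)\ge2\gamma-\tau$. Integrating as in Pratt's argument [15],
$$L=|w^Tz|\int_{\mathbb R}f(\tau)\,d\tau\ge2\gamma^2|w^Tz| .$$
Thus $L\ge2\gamma^2\Lambda_{k_-}$.

Next, independence gives $3/4\le L/(\sqrt{2\pi}\|w\|)$, so $\|w\|\le L$. With probability at least $1-1/4-1/10-1/20=3/5$, the interval covers $w^Tg$, its length is at most $10L$, and $|w^Tg|\le2\|w\|$. On this event $\mathcal I(Pg)\subseteq[-12L,12L]$.

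Let $D$ be feasible in the definition of $\Gamma$, and take $\varepsilon\sim\mathcal N(0,(4I+D)/5)$. On the range of $P$, the covariance of $r$ is within $1/5$ of the identity in Frobenius norm. The relative entropy of $r$ with respect to $Pg$ is therefore at most $1/50$, and their total variation distance is at most $1/10$. Validity now yields
$$\mathbb P(|w^T\varepsilon|\le12L)\ge3/5-1/10-1/4=1/4 .$$
Since $w^T\varepsilon$ is Gaussian with variance at least $w^TDw/5$, this forces $w^TDw\le5(48L)^2$. The lower bound follows.

*Upper bound.* Assume that $\Gamma$ and $\Lambda=\Lambda_{k_+}$ are finite. The program defining $\Gamma$ is strictly feasible at $D=I$. Convex duality provides a symmetric matrix $Y=PYP$, possibly indefinite, with
$$Y_{tt}\ge w_t^2\ \text{ for all }t,\qquad \operatorname{tr}Y+\|Y\|_F\le\Gamma .$$
Thus $r^TYr$ is a quadratic variance estimate in the tradition of Rao [16]. Choose an integer $K$, depending only on $\delta$, such that
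$$11/\sqrt K+\exp(-(\sqrt{k_+}-1)^2/2)\le\delta .$$

Let $\Pi_S$ project onto the span of the columns of $P$ and $Y$ indexed by $S$. Define the seminorms
$$\|u\|_{(1)}=\|Yu\|,\qquad \|u\|_{(2)}=\max_{|S|\le2K}\|\Pi_Su\| .$$
Both take the same value at $\varepsilon$ and at $r$. For $2K$-sparse $z$ and any $u$,
$$\|Pz\|=\|z\|_{(2)},\qquad |z^TYu|\le\|z\|_{(1)}\|u\|_{(2)}. \tag{10}$$
We use the interval centered at $c^T\hat\theta$ with half-length
$$h(r)=10K^3\Big[\big(|r^TYr|+\|r\|_{(1)}\|r\|_{(2)}\big)^{1/2}+\Lambda\|r\|_{(2)}\Big].$$

Under the Gaussian model, $\mathbb E|r^TYr|\le2\Gamma$ and $\mathbb E\|r\|_{(1)}^2\le\Gamma^2$. The variable $\|r\|_{(2)}^2$ is a maximum of at most $(N+1)^{2K}$ chi-squares with at most $4K$ degrees of freedom. Their exponential moment at $1/4$ gives $\mathbb E\|r\|^2_{(2)}\le8K\ln(2N+2)$. The expected length is therefore as claimed.

To prove validity, we use two known facts about sums with independent fair signs $s_j$ in a seminormed space.

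- **(a)** If $Z=\|\sum_js_ju_j\|$, then $\mathbb EZ^2\le2(\mathbb EZ)^2$ [17]. By the Paley–Zygmund inequality, $Z\ge(\mathbb EZ^2)^{1/2}/3$ with probability at least $1/8$.
- **(b)** If $\|u_1\|,\dots,\|u_l\|\ge a>0$, then for every $u_0$ we have $\mathbb P(\|u_0+\sum_{j=1}^ls_ju_j\|<a)\le2^{-l}\binom l{\lfloor l/2\rfloor}\le(l+1)^{-1/2}$ [18].

Condition on the magnitudes $\rho_t=|\varepsilon_t|$. Let $\varepsilon_T$ be $\varepsilon$ with the entries outside $T$ set to zero. For $i=1,2$, the set function $R_i(T)=(\mathbb E\|\varepsilon_T\|_{(i)}^2)^{1/2}$ is increasing and subadditive. Let $S_i$ contain the $\min(K,N)$ indices with the largest $R_i(\{t\})$, and put $\bar R_i=R_i(S_i^c)$. We claim that
$$\mathbb P\big(\bar R_i>6K\|r\|_{(i)}\big)\le\sqrt{8/K}. \tag{11}$$

We may assume $\bar R_i>0$. There are $K$ disjoint sets $T_j$ with $R_i(T_j)\ge\bar R_i/(2K)$. If all the singletons in $S_i$ qualify, take these. Otherwise every singleton outside $S_i$ is below the threshold. Collect those indices one at a time, closing a set as soon as it reaches the threshold. Closed sets stay below $\bar R_i/K$ and the remainder stays below $\bar R_i/(2K)$, so subadditivity forces at least $K$ closed sets.

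By (a), the number $l$ of these sets with $\|\varepsilon_{T_j}\|_{(i)}\ge\bar R_i/(6K)$ stochastically dominates a binomial $(K,1/8)$ variable. Multiplying the $\varepsilon_{T_j}$ by new fair signs preserves the law of $\varepsilon$. Applying (b) to the new signs bounds the probability in (11) by
$$\mathbb E\big[(l+1)^{-1/2}\big]\le\big(\mathbb E[(l+1)^{-1}]\big)^{1/2}\le\sqrt{8/K}.$$

Now put $S=S_1\cup S_2$, $z=\varepsilon_S$ and $u=\varepsilon-z$. Let $V=\mathbb E\,u^TYu$, and note that $V\ge\mathbb E(w^Tu)^2$. With $e_t$ denoting the coordinate vectors, (10) gives
$$\operatorname{Var}(u^TYu)\le2\sum_{t\notin S}\mathbb E(\rho_te_t^TYu)^2\le2\bar R_1^2\bar R_2^2 .$$
By (11) and Chebyshev's inequality, outside an event of probability at most $11/\sqrt K$ we have, for $i=1,2$,
$$\bar R_i\le6K\|r\|_{(i)},\quad \|u\|_{(i)}\le K\bar R_i,\quad V\le u^TYu+K\bar R_1\bar R_2,\quad (w^Tu)^2\le KV .$$
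The matrix $\Lambda^2P-ww^T$ has order at least $k_+$, and $z$ is a symmetric source. By Theorem 1 and the choice of $K$, the inequalities above hold together with $|w^Tz|\le\Lambda\|Pz\|$ with probability at least $1-\delta$.

On this event, $\|z\|_{(i)}$ and $\|\varepsilon+u\|_{(i)}$ are at most $7K^2\|r\|_{(i)}$. Since $u^TYu=r^TYr-z^TY(\varepsilon+u)$, (10) gives
$$V\le|r^TYr|+85K^4\|r\|_{(1)}\|r\|_{(2)},\qquad |w^Tz|\le7K^2\Lambda\|r\|_{(2)} .$$
Hence $|w^T\varepsilon|\le\sqrt{KV}+|w^Tz|\le h(r)$. □

## 5. SOLUTION OF THE THREE CASE STUDIES

Throughout this section $\delta=0.05$, so $k_-=5$ and $k_+=12$.

**First case study.** Let $h_k=\max_{|S|\le k}\lambda_{\max}(H_{SS})$ be the largest joint leverage of $k$ rows of $\Omega$. The ellipsoid covers $\theta^0$ exactly when $\varepsilon^TH\varepsilon\le\kappa\,\varepsilon^T(I-H)\varepsilon$, so $\kappa_k=h_k/(1-h_k)$. By Theorem 1, its smallest valid constant $\kappa^*$ satisfies
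$$\frac{h_5}{1-h_5}\le\kappa^*\le\frac{h_{12}}{1-h_{12}} .$$
For large $m$ and $n$, the Gaussian constant is close to $m/n$, which is the same expression evaluated at the average leverage $m/N$. Robustness thus amounts to replacing the average leverage by the largest leverage of a dozen rows.

The cost can be negligible even when the prior carries as much weight as the data. Let $\sqrt n\,\Phi$ be a Hadamard matrix, $\Sigma^{1/2}=I$ and $\eta=1$. Then $h_k\le1/2+k/(4\sqrt n)$. For $n>36$, the constant $(\sqrt n+6)/(\sqrt n-6)$ is valid, and it tends to one, as the Gaussian constant does.

For the error bar, if $h_k<1$ then $\kappa_k=\Lambda_k^2\le k\max_tw_t^2/(1-h_k)$. With $a=n\max_tw_t^2/\|w\|^2$, the interval
$$c^T\hat\theta\ \pm\ \sqrt{\frac{12a}{1-h_{12}}}\ \hat\sigma\|w\|$$
is therefore valid. When $a$ is near one and $h_{12}$ is small, the multiplier is about $3.5$, against the Gaussian $1.96$.

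**Second case study.** Consider $\theta_i^0$ with $i<m$. The null space of $P$ consists of the vectors $\Omega\theta$, and $w^T\Omega\theta=\theta_i$. So $\Lambda_k$ is finite exactly when no $\theta$ with $\theta_i\ne0$ makes $\Omega\theta$ $k$-sparse.

Let $\theta_i\ne0$. If $\theta_{i+1}=0$, then $\Omega\theta$ contains at least $\ell$ nonzero outputs and two nonzero increments. Otherwise it has at least $2\ell+1\ge\ell+2$ nonzero entries. The count $\ell+2$ is attained at $\theta=e_i$. Hence $\Lambda_k<\infty$ if and only if $k\le\ell+1$.

For $\ell\le3$, Theorem 3 shows that every valid interval has infinite expected length, even when the Gaussian model is correct. This includes projections of the Bayesian SPS region. For $\ell\ge11$, Algorithm 1 with $M=I$ gives a finite error bar.

**Third case study.** Let $\Phi$ consist of $m\le n/24$ columns of an $n\times n$ Hadamard matrix, and let $c^T$ be a row of $\Phi$. Take $\Sigma^{1/2}=\operatorname{diag}(\sqrt{\lambda_j})$ and $\eta=1$. Put $\gamma_j=n\lambda_j/(1+n\lambda_j)$, and assume that the effective degrees of freedom $\nu=\sum_j\gamma_j$ satisfy $\nu\le m/2$. Direct computation gives
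$$\|w\|^2=\nu/n,\qquad w_{n+j}^2=\gamma_j(1-\gamma_j)/n,$$
and shows that the columns $Pe_{n+j}$ are orthogonal, with squared norms $\gamma_j$.

In the definition of $\Gamma$, write $D=I+\operatorname{diag}(t',t'')$, separating noise and prior coordinates. The choice $t'=0$, $t''_j=1/(\gamma_j\sqrt m)$ is feasible, so $\Gamma\ge(\nu+\sqrt m/2)/n$.

Conversely, restrict the constraint to the subspace $\{(u,0):\Phi^Tu=0\}$ of the range of $P$. The matrix $\Phi\Phi^T/n$ has diagonal entries $m/n$, so we get $(1-2m/n)\|t'\|^2\le1$. Hence $\|t'\|\le2$, and the triangle inequality gives $\sum_j(\gamma_jt_j'')^2\le9$. By Cauchy–Schwarz, $\Gamma\le3(\nu+\sqrt m)/n$.

In the same way, a $12$-sparse $z=(z',z'')$ with $\|Pz\|\le1$ has $(1-12m/n)\|z'\|^2\le1$. Thus $\|z'\|\le2$ and $\sum_j\gamma_j(z''_j)^2\le9$, which yields $\Lambda_{12}\le2\|w\|+3\sqrt{12/n}$.

By Theorem 3, up to constants and a factor $\sqrt{\ln N}$, the shortest valid error bar has length
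$$\sqrt{(\nu+\sqrt m)/n}.$$
The Gaussian bar has length of order $\sqrt{\nu/n}$, and the least squares bar, which ignores the prior, has length of order $\sqrt{m/n}$. Symmetry of the prior therefore preserves Gaussian accuracy, up to that factor, for as many as $m\approx\nu^2$ basis functions. No method preserves it when $m\gg\nu^2$. The fourth root of $m$ is a pointwise counterpart of Li's rate for confidence balls [19].

## 6. CONCLUSIONS

Under the symmetric model of Bayesian SPS, one deterministic integer governs the worst-case coverage of every quadratic uncertainty bound. Gaussian ellipsoids and error bars can thus be calibrated on sparse sources, also after tuning the hyperparameters. Sparse sources and undetectable changes of variance together account for the limits of all other error bars.

The calibrated regions are conservative, whereas SPS regions are exact. The constants in Theorems 2 and 3 have not been optimized, and the two sides of Theorem 3 differ by the factor $\sqrt{\ln N}$ and by the passage from $k_-$ to $k_+$. Narrowing these gaps, and computing $\kappa_k$ efficiently for structured kernels, remain open.
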